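# Disjoint Trails in Eulerian Bidirected Graphs: Polynomial-Time Genome Scaffolding for a Fixed Number of Markers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-guided scaffolding looks for a circular genome in which some contigs appear in a prescribed order and orientation, as in the nested inverted repeats of a chloroplast. We consider double-stranded assembly graphs of de Bruijn type with exact multiplicities, that is, Eulerian bidirected graphs. We prove that the problem is polynomial for every fixed number $k$ of prescribed contig copies, and so is the $k$ edge-disjoint trails problem in these graphs. For fixed $k$, we also find in polynomial time a cheapest sequence of recombinations that gives a draft genome the prescribed structure. This optimisation problem is W[1]-hard in $k$. The proof shows, by elementary means, that every minimal solution is a folding of bounded width of the draft. The degree of the polynomials is computable but very large.

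**Keywords:** Genome assembly · Scaffolding · Inverted repeat · Bidirected graph · Edge-disjoint paths · Unique linkage

## 1 Introduction

Scaffolding orders and orients the contigs of a genome. Epain and Andonov [6,7] proposed to scaffold chloroplasts from their known architecture alone, by searching for nested pairs of oppositely oriented contig copies. They proved this problem NP-hard when multiplicities are upper bounds. They also pointed out what separates it from RNA folding: the sequence to be folded is itself unknown.

We show that this obstacle can be removed when the assembly graph is of de Bruijn type and the multiplicities are exact. Some genome using all the contigs is then easy to find. Every other genome is obtained from it by recombining pairs of repeats, and these pairs form a folding of a *known* sequence, with pseudoknots. Our structural theorem bounds the complexity of the pseudoknots needed to place $k$ chosen contig copies, called *markers*. For these graphs it gives the following results.

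1. For fixed $k$, a genome with a prescribed order and orientation of the markers can be found, or shown not to exist, in polynomial time. More generally, the $k$ edge-disjoint trails problem is polynomial in bidirected graphs of bounded imbalance.
2. For fixed $k$, a cheapest sequence of recombinations from a given draft to such a genome can be found in polynomial time.
3. The second problem is W[1]-hard in $k$, so the exponent must depend on $k$ unless FPT = W[1].

The closest earlier work concerns directed graphs, which model a single strand. Finding two edge-disjoint paths is NP-complete in general digraphs [8]. In Eulerian digraphs the problem is NP-complete for unbounded $k$ [18], and it was long known to be polynomial only for $k\le 3$ [9]. Cavallaro, Kawarabayashi and Kreutzer [4] proved it fixed-parameter tractable, by a structural analysis of about 120 pages. Barabash et al. [1] recently treated a related immersion problem in labelled undirected Eulerian graphs.

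The algorithm of [4] is faster than ours for the directed decision problem. It does not carry over to two strands by doubling the graph, because a solution in the doubled graph may use one contig copy in both orientations. It does not minimise a cost either. To the best of our knowledge, the first result is new for bidirected graphs, and the second is new even for digraphs. Tong et al. [17] study rearrangements between repeats in a different setting, where the whole target is given and only inversions are allowed.

Our structural theorem is an analogue of the unique linkage theorem of Robertson and Seymour for undirected graphs [15] (see also [3,11]). The term *rigid* comes from [4]. Our proof uses none of these results. Its only outside ingredients are Ramsey's theorem and the lemmas of Dickson and König.

## 2 Problem Description

### 2.1 Definitions and Notations

**Contigs and Junctions** Each contig has two ends, and a link states that two ends may be consecutive. We assume throughout the *junction condition*: the ends are partitioned into *junctions*, each junction has two sides, and two ends are linked exactly when they lie on opposite sides of one junction. This holds in a compacted de Bruijn graph in which no overlap word is its own reverse complement. A junction is then an overlap word, up to reverse complement.

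Replace each contig by as many copies as its multiplicity. The result is a *bidirected graph* (cf. [12]), whose vertices are the junctions and whose $n$ edges are the copies. Multiplicities are thus counted in unary, as in [6]. We also allow *stubs*, which have one end at a junction and one free end.

A *trail* is a sequence of distinct oriented edges in which consecutive edges meet at linked ends. It is either closed or runs from a stub to a stub. If the sides of a junction $v$ hold $d^+_v$ and $d^-_v$ ends, stubs included, the *imbalance* of the graph is
$$\delta=\sum_v|d^+_v-d^-_v|.$$
The graph is *Eulerian* if $\delta=0$.

**Genomes and Recombinations** A *genome* is a closed trail that uses every edge. The exact multiplicities of a circular genome therefore give an Eulerian graph. For example, the instance in Table 1 of [6] satisfies the junction condition and is Eulerian.

A *threading* of an Eulerian graph chooses a bijection between the two sides of each junction. It decomposes the graph into stub-to-stub trails and closed trails, which we call *circles*. A *recombination* at $v$ replaces two pairs $(a,b),(a',b')$ of its bijection by $(a,b'),(a',b)$, at a given cost $\omega_v\in\mathbb N$. It models an inversion, an excision or a fusion between two copies of a repeat.

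A circle that shares a junction with another trail can be merged into that trail by one recombination. In particular, a genome of a connected Eulerian graph without stubs can be found in polynomial time.

**The Problems** An *architecture* is a cyclic sequence of $k\ge1$ distinct oriented edges, the markers. A genome *realises* it if, read in one of its two directions, it meets the markers in this order and with these orientations.

- **Disjoint Trails.** Given a bidirected graph with $2k$ stubs grouped into $k$ pairs, find edge-disjoint trails joining the pairs.
- **Architecture Repair.** Given a genome and an architecture, find a cheapest sequence of recombinations leading to a genome that realises the architecture. Intermediate threadings may have several circles.

In both cases, infeasibility must be reported.

### 2.2 Modelling the Problems as Switching in a Chord Diagram

**Diagrams** A *diagram* $D$ consists of $k$ disjoint oriented line segments, the *tracks*, and finitely many distinct interior *points* paired into *chords*. The $2k$ extremities of the tracks are the *terminals*. The two points of a chord are *partners*.

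To *switch* a chord, cut the tracks at its two points and make two new *joins*, according to the type of the chord:

- a *direct* chord joins the left side of each point to the right side of the other;
- an *inverted* chord joins the two left sides, and joins the two right sides.

Types are relative to the orientations. Reversing the orientation around one of the two points exchanges the types.

Switching a set $X$ of chords produces $k$ paths and possibly some closed *loops*. The paths pair up the terminals, and this pairing is the *pattern* $\pi(X)$. A diagram is *rigid* if $\pi(X)\ne\pi(\emptyset)$ for every nonempty $X$. Deleting chords preserves rigidity.

**Proposition 1.** *Let $\theta$ be a threading without circles. One can build in polynomial time a diagram with weighted chords whose tracks are the trails of $\theta$, with the following properties. Switching any set $X$ gives the trails and circles of a threading $\theta_X$. For every threading $\theta'$, the least cost of transforming $\theta$ into $\theta'$ is the least weight of a set $X$ with $\theta_X=\theta'$.*

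*Proof.* Suppose $\theta$ passes $p$ times through a junction $v$. Draw each passage as a short stretch of track, directed from the first side of $v$ to the second. For each transposition $(i\,j)$ in the list
$$(1\,2),\quad(1\,3),(2\,3),\quad\dots,\quad(1\,p),\dots,(p-1\;\,p),$$
add a chord of weight $\omega_v$ between passages $i$ and $j$. Make it direct for these directions, and place the points on each passage in the order of the list.

Switching a sublist permutes the passages by the product of that sublist. A permutation $\sigma$ with $c$ cycles needs exactly $p-c$ transpositions. It is also the product of a sublist of that length. Indeed, if $\sigma(p)\neq p$, then $\sigma=(\sigma(p)\;p)\circ\sigma'$, where $\sigma'$ fixes $p$ and has one more cycle, and we conclude by induction on $p$. Different junctions are independent. ∎

**Minimal Solutions** Let $D[X]$ be the diagram obtained by deleting the chords outside $X$. Its points cut the tracks into *segments*.

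**Proposition 2.** *If switching $X$ produces a loop, some chord can be removed from $X$ without changing the pattern. If $X$ is inclusion-minimal among the sets with its pattern, the paths obtained by switching $X$ are the tracks of a rigid diagram $D^*$ with the same chords and segments as $D[X]$.*

*Proof.* Consider a loop. Some chord of $X$ has exactly one of its joins on it. Otherwise the loop would contain, with each segment, the next segment of the same track, and it would reach a terminal. Unswitching that chord splices the loop into another curve and preserves the pattern.

A minimal $X$ therefore produces $k$ paths and no loop. Take the two joins of each chord as its points in $D^*$, and give it the type that undoes the switch. Switching $Y$ in $D^*$ gives the pattern $\pi(X\setminus Y)$, so $D^*$ is rigid. ∎

**Width** An *interval* is a nonempty set of consecutive points of a track. We identify it with a stretch of track just containing these points, and call the two extremities of this stretch its *ports*.

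For a set $S$ of chords, a *run* is a maximal interval of points of $S$. Let $r(S)$ be the number of runs. A diagram has *width at most $w$* if its chord set is empty or can be split in two recursively, down to single chords, so that every set that occurs has at most $w$ runs.

The number of segments with exactly one extremity on a chord of $S$ is $2r(S)$. Hence $D[X]$ and $D^*$ have the same width.

## 3 Structure of Rigid Diagrams

In this section $D$ is a rigid diagram with $k$ tracks. A quantity is *bounded* if it is at most a computable function of $k$.

**Theorem 1.** *There is a computable function $w$ such that every rigid diagram with $k$ tracks has width at most $w(k)$.*

The chords of $D$ form a few monotone bands, and interleaved bands form structures that we call fabrics. A long fabric with many rows would allow the tracks to be rerouted. A fabric that cannot be extended contains a narrow tube, which can be shortened without loss of connectivity.

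### 3.1 Bands and Fabrics

**Lemma 1.** *No chord has both points on one track. Two direct chords between the same two tracks occur in opposite orders on them, and two inverted chords occur in the same order.*

*Proof.* Switching a chord within one track excises a loop or reverses a stretch. Switching two direct chords that occur in the same order exchanges two stretches. None of these operations changes the pattern. The inverted case follows by reversing one track. ∎

A *band* is the set of chords of one type between two given tracks. At most $2k$ bands meet a track. By Lemma 1 each band is monotone. Moreover, if two chords of a band occur in the same order for some orientations of its tracks, then the band is inverted for those orientations.

Given disjoint oriented intervals, write $c\to c'$ if a point of the chord $c$ precedes a point of the chord $c'$ on one of them.

**Lemma 2.** *Let $X_1,\dots,X_m$ be sets of chords whose points lie in $j$ disjoint oriented intervals, and which are inverted for these orientations. Suppose that on each interval the points of $X_s$ precede those of $X_t$ whenever $s<t$. If $m\ge j!$, then $\to$ is acyclic on some $X_s$.*

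*Proof.* Suppose not, and choose a shortest cycle $c_1\to\dots\to c_p\to c_1$ in each $X_s$. Let $R_i$ be an interval carrying the arc $c_i\to c_{i+1}$, with indices modulo $p$. These intervals are distinct: if $R_a=R_b$ and $c_a$ precedes $c_b$ there, then $c_a\to c_{b+1}$ shortens the cycle.

Switch the cycle. A strand entering $R_i$ from the left turns back at $c_i$ onto $R_{i-1}$. It turns again at $c_{i-1}$ and leaves $R_{i-2}$ to the right. Each cycle thus acts as a permutation of the $j$ intervals.

Two of the $m+1$ initial products of these permutations are equal, so some nonempty consecutive product is the identity. Switching the corresponding cycles contradicts rigidity. ∎

**Fabrics** Let $T$ be a tree and $M\ge3$. A *$T$-fabric of length $M$* consists of:

- disjoint intervals $R_v$, $v\in V(T)$, called *rows*, each with its own left-to-right orientation and each cut into $M$ consecutive nonempty *cells*;
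- for each edge $e=uv$, chords $e^1,\dots,e^M$ of one band $\beta_e$, where $e^t$ joins the $t$-th cells of $R_u$ and $R_v$.

The union of the $t$-th cells is *slice $t$*. Cells may contain points of other chords. We may pass to a subtree, keep a range of slices, or merge consecutive slices. Fabrics resemble the monotone grid classes used for permutations in [10].

The chords $e^t$ are inverted for the row orientations. Distinct edges $e=uv$ and $f=uv'$ have distinct bands, since otherwise monotonicity would put a point of $f^2$ between those of $e^1$ and $e^3$ in $R_v$. Hence $T$ has maximum degree at most $2k$.

**Tokens** A word $e_1\cdots e_m$ over the edges of $T$, with $m\le M$, specifies the set $\{e_1^1,\dots,e_m^m\}$ of chords to switch. We follow selected strands from left to right by placing *tokens* on distinct vertices of $T$. There are three moves, familiar from Temperley–Lieb diagrams.

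- *Create.* If $u,v$ are adjacent and free, the letter $uv$ puts on them two tokens that are the ends of one strand.
- *Connect.* If $u,v$ are adjacent and occupied, the letter $uv$ connects their strands and removes both tokens.
- *Jump.* If $u,v,x$ is a path on which only $u$ is occupied, the letters $vx$ and then $uv$ move the token to $x$.

The other tokens are unaffected. Colour $T$ properly in black and white. Jumps preserve the colour of a token and are reversible.

On a path, push the tokens in turn as far as possible towards the first vertex. The result depends only on their sequence of colours. Therefore:

$(*)$ *Two placements of tokens on a path with the same sequence of colours are related by jumps.*

### 3.2 Long Fabrics Have Few Rows

Put $d=16k+4$. Let $T_d$ be the path $-d,\dots,d$ with an extra leaf $\star$ attached to $0$.

**Lemma 3.** *There is a bounded $M_\star$ such that $D$ has no $T_d$-fabric of length $M_\star$.*

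*Proof.* Consider a long $T_d$-fabric, and colour $0$ black. Give a left port the colour of its row and a right port the opposite colour.

Let $p_1,\dots,p_{2m}$ be the ports along a track that meets the rows. If $p_1$ and $p_{2m}$ have different colours, choose the pair $\{p_1,p_{2m}\}$. Otherwise let $i$ be least such that $p_{2i+1}$ and $p_1$ have different colours, and choose $\{p_1,p_{2i}\}$ and $\{p_{2i+1},p_{2m}\}$.

We obtain at most $2k$ disjoint pairs, each with one port of each colour. Any word that connects all these pairs inside the fabric has pattern $\pi(\emptyset)$. We construct such a word with at most $8k$ tokens.

Any sequence of $8k$ tokens fits on either arm of the path, away from $-1,0,1$. By $(*)$ we can bring any white token to $-1$, with the other tokens on the arms, and jump it to $\star$. We can then redistribute the other tokens between the arms and jump it back. So a white token can be moved to any place in the sequence.

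Start with a token on each chosen left port, and move the token on $\star$, if any, onto the path. For each chosen right port, of row $v$ say, create two tokens at the end of the sequence: $x_v$ with the colour of $v$, and $y_v$ with the opposite colour. Treat these rows in their order along the path, with $\star$ last.

Each chosen port is now represented by a token of its own colour, namely its initial token or $y_v$. For each pair, move the white token next to the black one and connect them. Finally move each $x_v$ to $v$, beginning with $x_\star$ if it exists.

An extra creation and connection, made just before this final step, ensures that the word is nonempty. The word depends only on the chosen pairs, so its length is bounded. A fabric of that length contradicts rigidity. ∎

Now consider a fabric whose tree is a path. The *kind* of a row other than the first and last is the set of the two bands of its edges. A *gap* is the part of a track between two rows that are consecutive on that track. A gap is *regular* if both of its rows have a kind and the kinds are equal.

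**Lemma 4.** *A path fabric of length at least $4d$ has a bounded number of irregular gaps, independently of its number of rows.*

*Proof.* Suppose there are very many. Ignore those that touch one of the first or last $2d$ rows. Each remaining one lies between rows $x$ and $y$ of different kinds. Choose a fabric chord $g$ on row $y$ whose band is not in the kind of $x$. The *gadget* of this gap consists of $g$ and the chords $e^1,\dots,e^{4d}$ for all edges $e$ of the subpath $x-2d,\dots,x+2d$.

Each row meets boundedly many gadgets, so we can keep many gadgets that use pairwise disjoint sets of rows. Number their points in the same way. Put $m=\max\{M_\star,(4d+2)!\}$. Ramsey's theorem gives gadgets $G_1,\dots,G_m$, with points $p^a_t\in G_t$, such that:

- corresponding points lie on the same track, and corresponding chords lie in the same band;
- the order of $p^a_s$ and $p^b_t$ on a common track depends only on $a$, $b$ and the sign of $s-t$.

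*New rows.* Each sequence $p^a=(p^a_t)_t$ is monotone. Consider two sequences on one track, oriented so that $p^a$ increases. If $p^b_2$ lies before $p^a_1$ or after $p^a_3$, the second property shows that the sequences have disjoint spans. Otherwise $p^a_1<p^b_2<p^a_3$. The same property then shows that $p^a_s,p^b_s$ both precede $p^a_t,p^b_t$ whenever $s<t$, and we say that the sequences are *in step*.

Being in step is an equivalence relation, because two sequences in step with $p^b$ both have $p^b_2$ in their span. The spans of the classes are disjoint intervals, which we call *new rows*. Orient them by increasing $t$, and cut them into $m$ cells so that $G_t$ lies in the $t$-th cells. By Lemma 1, all gadget chords are inverted for these orientations.

If $p^a$ and $p^b$ have disjoint spans on one track, a point of $G_1$ or $G_3$ separates $p^a_2$ from $p^b_2$. Hence the gadget points on the old rows $x+i$ all lie in one new row $S_i$, and the point of $g$ on row $y$ lies in $S_0$. There are thus at most $4d+2$ new rows. By Lemma 2, the relation $\to$ of the new rows is acyclic on some gadget. We work in that gadget.

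*The rows $S_{-2d},\dots,S_{2d}$ are distinct.* By acyclicity, $e^1$ and $e^2$ have the same order on both of their new rows. So the new orientation agrees with the old one on all the rows $x+i$, or on none of them.

Suppose $S_i=S_j$, with the old row $x+i$ preceding the old row $x+j$. Lemma 1 gives $|i-j|\ge2$. Walk along the subpath from $x+j$ to $x+i$ and take one chord of each edge, from successive old slices in the new direction. This is a directed path for $\to$. Its last chord precedes its first on $S_i$, which closes a cycle, a contradiction.

*A forbidden fabric.* The rows $S_i$ therefore form a path fabric of length $m$. The chords $g$ join $S_0$ to another new row $S$. We have $S\ne S_{\pm1}$, since otherwise the band of $g$ would belong to the kind of $x$.

If $S$ is not one of $S_{-d},\dots,S_d$, these rows and $S$ form a $T_d$-fabric. Otherwise, by symmetry, $S=S_j$ with $2\le j\le d$. Then the path $S_{-d},\dots,S_0,S_j,\dots,S_{j+d-1}$ with the leaf $S_1$ forms one. Both cases contradict Lemma 3. ∎

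**Lemma 5.** *There are bounded $\ell\ge2$ and $M_0\geq 3$ such that $D$ has no fabric with $\ell$ rows and length $M_0$.*

*Proof.* A tree of maximum degree $2k$ with $(2k)^L$ vertices contains a path with $L$ vertices. It therefore suffices to exclude, for a bounded $L$, a path fabric with $L$ rows and length $M=\max\{4d,2L^2+2\}$.

For $2\le q\le L$, let $F_q$ be the fabric formed by the first $q$ rows. Its ports form a left column and a right column. Outside the rows of $F_q$, each port leads either to a terminal or, through a gap, to another port, its *mate*. Consecutive ports of a column are *neighbours*. A pair of neighbours is *smooth* if both have mates and the mates are neighbours.

*A pair is smooth if both of its gaps are regular.* By symmetry, take the left ports of two rows joined by an edge $e$, and orient the two tracks like these rows. Consider only the chords of $F_q$ in the band $\beta_e$. The first of them on both rows is $e^1$. By regularity, both rows across the gaps also carry such chords.

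By Lemma 1, $e^1$ has the same predecessor $c$ on both tracks. So $c$ joins the two rows across the gaps, and these rows are the ends of an edge $f$. On both of them, $c$ is the chord of $f$ nearest to the mate. Either $c=f^1$ and both mates are left ports, or $c=f^M$ and both are right ports. The pair is therefore smooth.

*Shapes.* Cut both columns at the pairs that are not smooth. By Lemma 4 this gives boundedly many *bundles*. A port leading to a terminal is a bundle by itself. Mating maps every other bundle onto a bundle, preserving or reversing its order. The image is a different bundle: otherwise two neighbours would be mates, although their rows lie on different tracks.

The *shape* of $F_q$ records the list of bundles in each column and the parities of their sizes. It also records the terminals they lead to, which bundles are mated, and which matings reverse the order. There are boundedly many shapes, and every bundle of $F_q$ has size at most $q$.

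If $L$ is large enough, there are $q<q'$ such that $F_q$ and $F_{q'}$ have the same shape and no bundle is smaller in $F_{q'}$ than in $F_q$. To see this, consider all sequences of shapes and size vectors, with entries at most $q$ at index $q$, that contain no such pair. They form a finitely branching tree. By Dickson's lemma it has no infinite branch, so by König's lemma it is finite. Its height is computable by exhaustive search, and this bounds $L$.

*Rerouting.* For every two mated bundles of $F_{q'}$, discard consecutive ports at one extremity of one bundle, together with their mates, until the sizes are those in $F_q$. Each column retains $q$ ports. Outside the rows, the retained ports are connected to one another and to the terminals exactly as the ports of $F_q$ are.

Ports were discarded in groups of even size. So the $i$-th retained left port and the $i$-th retained right port lie on rows of the same colour. By $(*)$, a word of length at most $2L^2$ connects them for all $i$. Prefix it with a creation and a connection on the rows of two discarded left neighbours.

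The resulting nonempty word connects the terminals as the unswitched $F_q$ does. Its pattern is $\pi(\emptyset)$, contradicting rigidity. ∎

### 3.3 Tubes and Width

Let $G(D)$ be the multigraph whose vertices are the chords, with one edge for every two consecutive points of a track.

A *tube* consists of disjoint oriented intervals, again called rows, and disjoint sets of chords $B_1,\dots,B_K$, called *blocks*, such that:

- the points in the rows are exactly the points of the blocks;
- each row consists of nonempty intervals of points of $B_1,\dots,B_K$, in this order;
- each block induces a connected subgraph of $G(D)$.

Put $K=4\ell(4\ell+1)$.

**Lemma 6.** *There is a bounded $N\ge k$ such that, if $D$ has more than $N$ chords, it has a tube with $K$ blocks and fewer than $\ell$ rows.*

*Proof.* Put
$$\lambda=2k\ell,\qquad W=(K+2)(\ell+1),\qquad Q=\lambda\ell\,(\ell!\,W+2).$$
Define $M_\ell=M_0$ and $M_j=(QM_{j+1})^\lambda$ for $1\le j<\ell$, and let $N=kM_1$. Some track has at least $M_1$ points, so there is a fabric with one row and length $M_1$. Take a fabric with $j\le\ell$ rows and length $M_j$, where $j$ is as large as possible. Lemma 5 gives $j<\ell$.

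*Uniform slices.* Label each point in the rows by its row and the band of its chord. There are at most $\lambda$ labels. Divide the slices into $QM_{j+1}$ equal consecutive parts. If some part misses a label that occurs in another, keep only that part and repeat. This happens at most $\lambda-1$ times.

Merging each final part into one slice gives a fabric of length $QM_{j+1}$ whose slices all have the same labels. Group its slices into $Q$ consecutive *sections* of $M_{j+1}$ slices.

*Chords are local.* Fix a label $(R,\beta)$ that occurs. Let $I_t$ be the smallest interval containing the partners of the points with this label in section $t$. By monotonicity, the intervals $I_t$ are disjoint and occur in order along one track.

If $I_t$ were disjoint from section $t$, we could attach it to $R$ as a new row of that section. This would give a fabric with $j+1$ rows and length $M_{j+1}$. Hence $I_t$ meets section $t$ in some row $R'_t$. If $R'_s=R'_u$ and $s<t<u$, then $I_t$ is contained in that row. So $R'_t$ changes at most $j-1$ times as $t$ increases.

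There are therefore $\ell!\,W+2$ consecutive sections on which $R'_t$ is constant for every label. From now on, regard these sections as the slices. For a slice $t$ other than the first and last, $I_t$ lies between a point of cell $t-1$ and a point of cell $t+1$ of $R'_t$. Thus every chord with a point in slice $t$ has its other point in slice $t-1$, $t$ or $t+1$. By Lemma 1 it is inverted for the row orientations, and $j\ge2$.

*Blocks.* Drop the first and last slices and divide the others into $\ell!$ windows of $W$ slices. By Lemma 2, there is a window such that $\to$ is acyclic on the set $X$ of chords with both points in it. Number its slices $1,\dots,W$. Every point in slices $2,\dots,W-1$ belongs to a chord of $X$.

The *level* of a chord of $X$ is the smaller slice number of its two points. Along an arc of $\to$, the level drops by at most one. A shortest directed path uses each row for at most one arc. Indeed, if $c_a\to c_{a+1}$ and $c_b\to c_{b+1}$, with $a<b$, use the same row, then acyclicity forces $c_a\to c_{b+1}$.

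Let $A_t\subseteq X$ consist of the chords of level at most $t$ and all chords from which one of them can be reached. All levels in $A_t$ are at most $t+\ell$. On each row, the points of $A_t$ form an initial part of the points of $X$.

Put $t_i=1+i(\ell+1)$ and $B_i=A_{t_i}\setminus A_{t_{i-1}}$ for $1\le i\le K$. These sets lie in slices $2,\dots,W-1$, so they occupy consecutive intervals of each row. The set $B_i$ contains every chord of level $t_i$, including the fabric chords of slice $t_i$. It therefore meets every row and is connected. ∎

For a set $A$ of chords, let $\partial(A)$ be the number of edges of $G(D)$ between $A$ and its complement $\bar A$. Given a set $Z$ of points, let $z(A)$ be the number of points of $Z$ on chords of $A$. Call $Z$ *well-linked* if $\partial(A)\ge\min\{z(A),z(\bar A)\}$ for every $A$.

**Lemma 7.** *In a rigid diagram with $k$ tracks, a well-linked set has at most $2N$ points.*

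*Proof.* Take a counterexample $(D,Z)$ with fewest chords. It has more than $N$ chords, so it has a tube with $K$ blocks and $j<\ell$ rows. Every union $A$ of consecutive blocks satisfies $\partial(A)\le2j$.

One half of the tube contains at most $|Z|/2$ points of $Z$, and hence at most $2j<2\ell$ of them. It therefore has $4\ell+1$ consecutive blocks that avoid $Z$. Rename them $B_{-2\ell},\dots,B_{2\ell}$, and delete $B_0$ to obtain a smaller rigid diagram $D'$. We show that $Z$ is well-linked in $D'$, which is a contradiction.

Take any two-colouring of the chords of $D'$. It suffices to find a two-colouring for $D$ that agrees with it on $Z$ and has no more bichromatic edges. Let $U$ be the union of the remaining $4\ell$ blocks. If $U$ contains at least $2j$ bichromatic edges, give all of $U\cup B_0$ one colour.

Otherwise, since blocks are connected, there are monochromatic blocks $B_a$ and $B_b$ with $a<0<b$. Give all blocks between them the colour of $B_a$. This affects only the edges on the $j$ stretches of row between $B_a$ and $B_b$. If these two blocks have the same colour, none of those edges is now bichromatic. If not, exactly $j$ are, and at least $j$ were before. ∎

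The last step is the standard passage from well-linked sets to a decomposition (cf. [14]).

*Proof of Theorem 1.* Put $w=2N+2$. The set of all chords has at most $k\le w$ runs. Let $S$ have at least two chords and at most $w$ runs. If $r(S)\le2N$, split off any chord. Both parts then have at most $w$ runs.

Otherwise form $Z$ by choosing one point in each run of $S$. Lemma 7 gives a set $A$ with $\partial(A)<\min\{z(A),z(\bar A)\}$. Both $S\cap A$ and $S\setminus A$ are nonempty, and
$$r(S\cap A)+r(S\setminus A)\le r(S)+\partial(A).$$
Since $r(S\cap A)\ge z(A)$ and $r(S\setminus A)\ge z(\bar A)$, both parts have fewer runs than $S$. ∎

## 4 Complexity Analysis

The algorithm is a dynamic programme over tuples of intervals, as used for RNA pseudoknots [13] and for multiple context-free grammars [16]. Arithmetic operations on weights are counted at unit cost.

**Proposition 3.** *Given a diagram with $k$ tracks and $m\ge1$ chords of nonnegative weights, and a pattern $\pi$, one can find a lightest set with pattern $\pi$, or report that none exists, in time $g(k)\,m^{O(w(k))}$ for a computable function $g$.*

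*Proof.* A *state* is a family of at most $w=w(k)$ disjoint intervals together with a pairing of their ports. There are at most $(2m+1)^{2w}(2w)!$ states. A set $S$ *fits* a state if its points lie in the intervals and, after switching $S$, the strands inside the intervals pair the ports as prescribed. Loops are ignored. All sets that fit one state have the same pattern.

For each state, store the lightest fitting set found so far, beginning with single chords. Then perform $m$ rounds. In a round, consider all triples of states $\sigma_1,\sigma_2,\sigma$ such that the intervals of $\sigma_1$ and $\sigma_2$ are pairwise disjoint and contained in those of $\sigma$. If the union of the sets stored for $\sigma_1$ and $\sigma_2$ fits $\sigma$, use it to update $\sigma$. Whether it fits depends only on the three states. Finally, return the lightest set with pattern $\pi$ among the stored sets and $\emptyset$.

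Suppose $\pi\ne\pi(\emptyset)$ is attainable. As the weights are nonnegative, some optimal $X$ is inclusion-minimal among the sets with pattern $\pi$. By Proposition 2 and Theorem 1, $D[X]$ has width at most $w$.

Each set $S$ in its recursive splitting fits a state $\sigma_S$ whose intervals are the spans in $D$ of the runs of $S$ in $D[X]$. If $S$ splits into $S_1$ and $S_2$, the triple $\sigma_{S_1},\sigma_{S_2},\sigma_S$ is considered in every round. By induction, after $|S|$ rounds the set stored for $\sigma_S$ is no heavier than $S$. Taking $S=X$ proves the claim. ∎

**Theorem 2.** *There is a computable function $f$ such that, in bidirected graphs with $n$ edges and stubs:*

*(a) Disjoint Trails with $k$ pairs and imbalance $\delta$ is solvable in time $f(k+\delta)\,n^{f(k+\delta)}$;*

*(b) Architecture Repair with $k$ markers is solvable in time $f(k)\,n^{f(k)}$. In particular, one can decide in this time whether some genome realises a given architecture.*

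*Proof.* (a) Add $\delta$ further stubs to make the graph Eulerian, and discard the components without stubs. Choose any threading and merge its circles into other trails until only $k+\delta/2$ stub-to-stub trails remain.

Edge-disjoint trails use equally many ends on the two sides of each junction, so they extend to a threading. By Proposition 1, the instance is feasible exactly when some attainable pattern contains the $k$ required pairs. Apply Proposition 3 to each pattern that contains them.

(b) Cut each marker into two stubs. The given genome becomes a threading with $k$ trails and no circle. Let $\pi$ pair the second half of each oriented marker with the first half of the next marker in the architecture. A threading gives a genome realising the architecture exactly when it has pattern $\pi$ and no circle.

Compute a lightest $X$ with pattern $\pi$. By Proposition 2, removing chords from $X$ eliminates its loops without increasing its weight. Proposition 1 turns the result into an optimal sequence of recombinations. For the existence question, start from any genome. ∎

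The Nested Pairs Scaffolding Problem of [6] asks for a closed trail through a seed contig, with multiplicities taken as upper bounds. It scores one for each pair in a non-crossing family of oppositely oriented copies, and one for every two such pairs that are contiguous.

**Corollary 1.** *Fix $s$ and $\delta$. On instances that satisfy the junction condition and have imbalance at most $\delta$, one can decide in polynomial time whether Nested Pairs Scaffolding has a solution of value at least $s$.*

*Proof.* A value of at least $s$ is witnessed by at most $s$ pairs and some contiguities between them. Enumerate these copies, their orientations, their order after the seed, and the contiguities used. Keep the choices that are non-crossing and have value at least $s$.

Cut the seed and the chosen copies into stubs, paired according to this order. Where two copies must be consecutive, check that their stubs are linked and delete both. The imbalance is unchanged and at most $2s+1$ pairs of stubs remain. Apply Theorem 2(a). ∎

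Unless P = NP, neither parameter can be dropped from Theorem 2(a). The problem is NP-complete for $k=2$ with unbounded $\delta$ [8], and for $\delta=0$ with unbounded $k$ [18]. The dependence of the exponent on $k$ in Theorem 2(b) is also necessary, unless FPT = W[1].

**Proposition 4.** *Architecture Repair is W[1]-hard parameterised by $k$, even with unit costs and in Eulerian digraphs.*

*Proof.* We reduce from Grid Tiling with $\le$, which is W[1]-hard in its parameter $p$ [5, Chapter 14]. Its input consists of nonempty sets $S_{ij}\subseteq\{1,\dots,\nu\}^2$ for $1\le i,j\le p$. It asks for $(a_{ij},b_{ij})\in S_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$. By adding a row and a column of sets $\{(\nu,\nu)\}$, we may assume that $p$ is even.

*The diagram.* All chords are direct. Take tracks $H_1,\dots,H_p$ and $V_1,\dots,V_p$. For each $(a,b)\in S_{ij}$, add a chord between $H_i$ and $V_j$. Order these points lexicographically by $(b,j)$ on $H_i$ and by $(a,i)$ on $V_j$, breaking ties arbitrarily.

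For $1\le j<p$, add a track $H_{ij}$ with a chord to each space between two consecutive such points of $H_i$. For $1\le i<p$, add a track $V_{ij}$ attached to $V_j$ in the same way. Write $H_{i0}=H_{ip}=H_i$ and $V_{0j}=V_{pj}=V_j$. There are $k=2p^2$ tracks.

For all $i,j$, let $\pi$ join the start of $H_{i,j-1}$ to the end of $V_{ij}$, and the start of $V_{i-1,j}$ to the end of $H_{ij}$.

*Equivalence.* Let $\Gamma$ be the graph on the tracks in which two tracks are adjacent if a chord joins them. It is $K_{p,p}$ with pendant vertices, and it has $t=p^2+2p(p-1)$ edges. Each required connection has a unique shortest path in $\Gamma$, and together these paths use every edge exactly twice.

A switched chord supplies two changes of track. So if $\pi(X)=\pi$ and $|X|\le t$, every connection follows its shortest path, and $X$ has exactly one chord for each edge of $\Gamma$. Let $c_{ij}$ be its chord between $H_i$ and $V_j$, and $h_{ij}$ its chord between $H_i$ and $H_{ij}$.

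Strands move forwards, so $c_{ij},h_{ij},c_{i,j+1}$ occur in this order on $H_i$. This gives $b_{ij}\le b_{i,j+1}$, and the tracks $V_j$ give the other inequalities. Conversely, a solution of the tiling, completed by one pendant chord between every two consecutive chosen points, gives $t$ chords with pattern $\pi$.

*The genome.* As a permutation of the tracks, $\pi$ has $p$ cycles of length $2p$, so it is even. Every even permutation of $k$ elements is a product of two $k$-cycles [2]. In time depending only on $k$, we can therefore find a $k$-cycle $\rho$ such that $\rho\pi$ is also a $k$-cycle.

Glue the end of each track $x$ to the start of $\rho(x)$, and turn each chord into a junction with two passages. This gives a genome of an Eulerian digraph. Take the $k$ glued edges as markers, in the cyclic order determined by $\rho\pi$. By Propositions 1 and 2, this architecture can be reached with at most $t$ recombinations exactly when the tiling has a solution. ∎

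## 5 Conclusion

Under the junction condition and with exact multiplicities, any architecture on a fixed number of markers can be tested and optimally reached in polynomial time, on double-stranded data. The reason is that every minimal correction of a draft genome is a folding of bounded width.

Two questions remain open. Our bound on $w(k)$ passes through Ramsey's theorem and Dickson's lemma, and is far too large for practical use. Its true value for three or four markers, the size of a quadripartite chloroplast architecture, would be of interest. We also do not know whether the decision problem in Eulerian bidirected graphs is fixed-parameter tractable, as it is in digraphs. Proposition 4 concerns only the optimisation problem.
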